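# At High Accuracy the Iri–Imai Method in Fixed Dimension Takes $m^{o(1)}$ Iterations per Digit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplicative barrier function method of Iri and Imai solves a linear program with $n$ variables, $m$ constraints and known optimum value in $O(mL)$ iterations. Here $L=\log(\rho/\varepsilon)$, where $\varepsilon$ is the relative accuracy and $\rho$ measures the eccentricity of the starting point. We ask what a digit costs in the worst case when $L$ is large. Under the original assumptions, with exact line search and real arithmetic, the unmodified method is shown to need at most $\kappa L+m^{O(n^2)}$ iterations, uniformly in the data. We have $\kappa=m^{o(1)}$ if $n=m^{o(1)}$, and $\kappa=O(\sqrt{mn\log(2m/n)})$ always. In spite of quadratic convergence, a term linear in $L$ is necessary, even when the method starts at the analytic center of a quadrilateral.

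**Key Words.** Linear programming, Multiplicative barrier function, Newton method, Exact line search, Iteration complexity.

## 1. Introduction

Two kinds of results are known for the method of Iri and Imai [6]. Locally it converges quadratically [6], [11], and for this reason its iteration count is described in [6, Section 7] as insensitive to the accuracy required. Globally it is polynomial [5]. The best bound we know is $O(mL)$, due to Sturm and Zhang [10], who obtained $O(\sqrt m\,L)$ for a modified algorithm.

These results leave a question between them, because the point where quadratic convergence begins depends on the data. Fix $m$ and $n$, and take the worst problem for each accuracy. *How many iterations does one more digit cost when the accuracy is high?* The local theory suggests almost none, while the global theory allows order $m$. The latter is not implausible: Powell [9] showed that Karmarkar's closely related algorithm [7] can need order $m$ iterations at a fixed accuracy, even in two variables.

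We show that in every fixed dimension $n\ge2$ the cost lies between a positive constant and $m^{o(1)}$. More precisely, under the assumptions of Section 2, the number of iterations is at most
$$
(Cn\log m)^{3d+2}\,m^{1/d}\,L+m^{Cn^2}
$$
for every integer $d\ge1$, where $C$ is an absolute constant. In low dimension the coefficient of $L$ is thus of smaller order than $\sqrt m$, although all constraints enter the barrier with equal weights.

This is a result about the classical algorithm, and because of the additive term it improves on $O(mL)$ only for large $L$. It does not give a faster way of solving linear programs. A weak dependence on $m$ at all accuracies can be obtained by changing the barrier [8], and bounds free of $L$ by changing the step [2], [13].

Part I (Sections 2–6) proves the upper bounds. We attach to each step a number called its activity. Many consecutive steps of low activity must shrink the local ellipsoid, whereas the total activity is only about $nL$. Part II (Sections 7 and 8) gives the lower bound and some remarks.

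Several tools are borrowed. The projective coordinates are those of Bayer and Lagarias [3], and the volume function is that of Vaidya [12]. The determinant argument in Section 4 is a form of the elliptical potential lemma (see [1]). The splitting of a scaled subspace into nearly independent blocks is in the spirit of [4] and [13].

## Part I. Upper Bounds

## 2. Problem

We minimize an affine function $c(x)$ on
$$
X=\{x\in\mathbf R^n\mid a^i(x)\ge0\ (i=1,\dots,m)\},
$$
where the $a^i$ are affine. As in [6], the minimum is zero, a point $x^{(0)}$ with all $a^i(x^{(0)})>0$ is given, and the following conditions hold.

(i) $c>0$ in $\operatorname{Int}X$.

(ii) The set of optimum solutions is bounded.

(iii) At an optimum vertex $\hat x$ some constraint is inactive.

In particular $m\ge n+1\ge2$. The multiplicative barrier function
$$
F(x)=c(x)^{m+1}\Big/\prod_{i=1}^m a^i(x)
$$
has a positive definite Hessian in $\operatorname{Int}X$ [6, Proposition 3.3]. The algorithm takes for $x^{(\nu+1)}$ the minimum point of $F$ on the ray from $x^{(\nu)}$ in the Newton direction of $F$. If $F$ decreases all the way to an optimum solution, it stops there. All computation is exact.

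For $0<\varepsilon<1$ we put
$$
\rho=\max\Big\{\frac{a^i(x)}{a^i(x^{(0)})}\ \Big|\ x\in X,\ c(x)\le c(x^{(0)}),\ 1\le i\le m\Big\},\qquad L=\log\frac\rho\varepsilon. \tag{2.1}
$$
By (ii), $\rho$ is finite. If $X$ is bounded and $x^{(0)}$ is its analytic center, then $\sum_i a^i(x)/a^i(x^{(0)})\equiv m$, so that $\rho\le m$.

A *run* is a finite sequence of consecutive steps between interior points, and $\Delta$ denotes the increment over a step or a run. We write $\ell=\log(m+1)$ and $\ell_1=\log(2m/n)$. The letter $C$ and the constants in $O(\cdot)$ are absolute and may vary from place to place.

## 3. The Newton Step in Projective Coordinates

Put $E=\{*,0,1,\dots,m\}$, $a^*=c$ and $a^0=1$. At an interior point define
$$
y_i=\frac{a^i(x)}{c(x)},\qquad z_i=\log y_i\quad(i\in E),\qquad b=\sum_{i\in E}z_i=-\log F(x).
$$
Thus $z_*=0$ and $z_0=-\log c$. The vectors $y(x)$ span a subspace $\mathcal V\subset\mathbf R^E$ of dimension $n+1$. The scaled subspace $\mathcal V_y=\{w\mid (y_iw_i)_i\in\mathcal V\}$ contains $e=(1,\dots,1)$.

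For a direction $\xi$, let $u_i$ be the derivative of $z_i$ along $\xi$. As $\xi$ varies, $u$ ranges over $\{w\in\mathcal V_y\mid w_*=0\}$, and
$$
y_i(x+\lambda\xi)=y_i(x)(1+su_i),\qquad s=\lambda/(1-\lambda u_0).
$$
By [6, (3.4) and (3.9)], the first and second derivatives of $F$ along $\xi$, divided by $F$, are
$$
-\sum_{i=0}^m u_i\qquad\text{and}\qquad\Big(\sum_{i=1}^m u_i\Big)^2+\sum_{i=1}^m u_i^2. \tag{3.1}
$$
Hence the Newton direction is characterized by
$$
\sum_{i=1}^m(\sigma-u_i)w_i+w_0=0\quad(w\in\mathcal V_y,\ w_*=0),\qquad \sigma=1-\sum_{i=1}^m u_i .
$$

Let $s>0$ be the value chosen by the line search, and put $v=su$ and $t=s\sigma$. The step multiplies $y_i$ by $1+v_i$. Since the following identity also holds for $w=e$, we have
$$
\sum_{i=1}^m(t-v_i)w_i+sw_0-(m+1)tw_*=0\qquad\text{for all }w\in\mathcal V_y. \tag{3.2}
$$
Write $|v|^2=\sum_{i=1}^m v_i^2$, $\|v\|^2=|v|^2+v_0^2$ and $\omega=v_0+t$. The choices $w=e$ and $w=v$ give
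$$
\sum_{i=1}^m v_i+t=s,\qquad |v|^2+t^2=s\omega. \tag{3.3}
$$
So $\omega>0$, and the Cauchy–Schwarz inequality gives $s\le(m+1)\omega$. It follows that
$$
s,\ |t|,\ |v_i|\le(m+1)\omega\qquad(i\in E). \tag{3.4}
$$
The condition of exact line search is
$$
\sum_{i=0}^m\frac{v_i}{1+v_i}=0. \tag{3.5}
$$
It says that $\sum_{i=0}^m1/(1+v_i)=m+1$, so that $\Delta z_i\ge-\ell$ in every step.

The *gain* $G$ and the *activity* $\theta$ of a step are
$$
G=\Delta b,\qquad \theta=\log(1+|t|+|v_0|).
$$
The step is *short* if $|t|+|v_0|\le1/8$. By (3.5), $G=\sum_{i=0}^m\chi(v_i)$, where $\chi(v)=\log(1+v)-v/(1+v)\ge0$. The function $\chi$ increases for $v>0$ and satisfies
$$
\chi(v)\ge\frac{v^2}{3(1+v)}\quad(-1<v\le1),\qquad \frac1{1+v}\le2\chi(v)+2\quad(v>-1). \tag{3.6}
$$
Part (a) below contains the known bound $O(mL)$.

**PROPOSITION 3.1.** *Every step has the following properties.*

(a) *$t<\max_{1\le i\le m}v_i$, and $G\ge1/96$.*

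(b) *If the step is short, then $3/8\le s\le(m+1)/8$ and $G\ge s/5$.*

(c) *$\theta G\ge1/C$.*

(d) *$\theta/2\le\max_{i\in E}\Delta z_i\le\theta+\ell$.*

PROOF. (a) Take $w_i=a^i(\hat x)/y_i$ in (3.2). Since $w\ge0$, $w_*=0$ and $w_0>0$, some $v_i$ with $i\ge1$ exceeds $t$. In particular $\sigma<|u|$.

Put $r^2=(1-\sigma)^2+|u|^2$. Then $r^2\ge1/2$, and the Newton equation with $w=u$ gives $r^2=\sum_{i=0}^m u_i=u_0+1-\sigma$. Hence $|u|\le r$ and $|u_0|\le r^2+r$, so that $\|u\|\le3r^2$. By (3.5),
$$
\|v\|\le3\sum_{i=0}^m v_i=3\sum_{i=0}^m\frac{v_i^2}{1+v_i},
$$
which forces $\|v\|\ge1/4$. Thus $G\ge\min\{\chi(1),\|v\|^2/6\}\ge1/96$.

(b) Here $s\omega\ge|v|^2\ge3/64$ and $\omega\le1/8$. Together with (3.4) this gives the bounds on $s$. Next,
$$
\sum_{i=0}^m \frac{v_i^2}{1+v_i}=s-t+v_0\ge\frac{2s}3 .
$$
The terms with $v_i>1$ contribute at most $|v|^2/2\le s/16$. Applying (3.6) to the others gives $G\ge s/5$.

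(c) For a short step use $G\ge s/5$ and $s(|t|+|v_0|)\ge3/64$. For any other step use (a).

(d) The upper bound follows from (3.4). By (a) and $v_0+t>0$, both $|t|$ and $|v_0|$ are at most $\max_{i\in E}v_i$. This gives the lower bound. □

Finally, define a quadratic form on $\mathcal V$ and the logarithmic volume of its unit ellipsoid by
$$
D_y(q)=\sum_{i\in E}(q_i/y_i)^2,\qquad V(y)=-\tfrac12\log\det D_y .
$$
Determinants refer to a fixed basis of $\mathcal V$.

**PROPOSITION 3.2.** *If over a run $\max_{i\in E}\Delta z_i=J$ and $\min_{i\in E}\Delta z_i\ge-Y$, then*
$$
J-nY-\ell\le\Delta V\le(n+1)J .
$$

PROOF. Let the run lead from $y$ to $y'$. The $n+1$ eigenvalues of $D_{y'}$ relative to $D_y$ lie in $[e^{-2J},e^{2Y}]$. The smallest is at most $D_{y'}(y')/D_y(y')\le(m+2)e^{-2J}$. □

## 4. Runs of Low Activity

We show that a step of low activity makes a certain nonnegative combination of the slacks small, and that this combination stays small while the activity remains low. For step $\nu$, which starts at $y^{(\nu)}$, the combination is the linear form
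$$
h_\nu(q)=\sum_{i=1}^m\frac{v_i^2}{1+v_i}\,\frac{q_i}{y_i^{(\nu)}}\qquad(q\in\mathcal V).
$$

**PROPOSITION 4.1.** *There is an absolute constant $C_1$ with the following property. If the steps $\nu=j,\dots,l-1$ have total activity at most $\delta\le1/(C_1\ell)$, then they are short, and*

(a) *$h_\nu(y^{(\nu)})\ge s_\nu/2$;*

(b) *$\sum_\nu h_\nu(y^{(l)})\le C_1\ell\delta\sum_\nu s_\nu$;*

(c) *$y_i^{(l)}\le2(m+1)y_i^{(j)}$ for all $i\in E$.*

PROOF. For large $C_1$, the sum of $|t|+|v_0|$ over the run is at most $2\delta\le1/8$. By (3.3) and (3.5),
$$
h_\nu(y^{(\nu)})=s-t+\frac{v_0}{1+v_0}\ge s-\frac17\ge\frac s2 .
$$

Put $\Phi_\nu=\sum_{i=1}^m(y_i^{(l)}/y_i^{(\nu)}-1)$, so that $\Phi_l=0$. Use the identity $1/(1+v)=1-v+v^2/(1+v)$, and apply (3.2) to $w_i=y_i^{(l)}/y_i^{(\nu)}$. We obtain
$$
\Phi_{\nu+1}=(1-t_\nu)\Phi_\nu+t_\nu-s_\nu\,y_0^{(l)}/y_0^{(\nu)}+h_\nu(y^{(l)}).
$$
The ratios $y_0^{(l)}/y_0^{(\nu)}$ and all products of consecutive factors $1-t_\nu$ are $1+O(\delta)$. Also $t_\nu=O(\delta s_\nu)$, because $s_\nu\ge3/8$. Solving the recurrence gives
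$$
(1+O(\delta))\Phi_j+\sum_\nu(1+O(\delta))h_\nu(y^{(l)})=(1+O(\delta))\sum_\nu s_\nu. \tag{4.1}
$$
On the other hand, $\log(1+v)\ge v-4\ell v^2$ whenever $1+v\ge1/(m+1)$. Hence, by (3.3),
$$
\Phi_j\ge\sum_{i=1}^m\log\frac{y_i^{(l)}}{y_i^{(j)}}\ge\sum_\nu(s_\nu-t_\nu-4\ell s_\nu\omega_\nu)\ge(1-O(\ell\delta))\sum_\nu s_\nu .
$$
Substitution in (4.1) proves (b).

Since $h_\nu(y^{(l)})\ge0$, (4.1) and (3.4) also give $\Phi_j\le2\sum s_\nu\le4(m+1)\delta\le m+1$. This proves (c) for $i\ge1$, and the other two indices are immediate. □

**PROPOSITION 4.2.** *For an integer $d\ge1$ put*
$$
P=\lceil500(n+1)\ell\rceil,\qquad T=P^d,\qquad \mu=m^{-1/d},\qquad\delta=\frac{\mu}{C_1\ell T}. \tag{4.2}
$$
*Over any run of $T$ steps with total activity at most $\delta$, we have $\Delta V\le-(n+1)\ell$.*

PROOF. Call a step of a subrun *heavy* if its $s$ is at least $\mu$ times the largest $s$ in that subrun. We claim that some subrun has at least $P$ heavy steps. Otherwise, deleting the heavy steps of the whole run leaves a subrun of at least $P^{d-1}$ steps. Repeating this $d$ times, we find a step whose $s$ is less than $1/m$ times the largest. This contradicts Proposition 3.1(b).

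Let $j,\dots,l-1$ be such a subrun, and let $M$ be its largest $s$. By Proposition 4.1(b),
$$
\sum_{j\le\nu<r}h_\nu(y^{(r)})\le C_1\ell\delta TM=\mu M\qquad(j\le r\le l). \tag{4.3}
$$
Consider the increasing sequence of positive definite forms
$$
Q_r=(m+1)^{-3}D_{y^{(j)}}+(\mu M)^{-2}\sum_{j\le\nu<r}h_\nu^2 .
$$
By (4.3) and Proposition 4.1(c), $Q_r(y^{(r)})\le7$. If step $r$ is heavy, Proposition 4.1(a) gives $Q_{r+1}(y^{(r)})\ge Q_r(y^{(r)})+1/4$, and therefore $\det Q_{r+1}\ge(29/28)\det Q_r$.

The coefficients of $h_\nu$ are nonnegative, so $h_\nu^2\le h_\nu(y^{(l)})^2D_{y^{(l)}}$. Using (4.3) and Proposition 4.1(c) again, we get $Q_l\le3D_{y^{(l)}}$. Comparison of determinants now yields
$$
V(y^{(l)})-V(y^{(j)})\le2(n+1)\ell-P/58 .
$$
By Propositions 4.1(c) and 3.2, $V$ increases by at most $2(n+1)\ell$ before the subrun, and by at most as much after it. The assertion follows from the choice of $P$. □

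## 5. The Total Activity

We next bound the total activity of a run by the increment of
$$
\Psi=V+nz_0+\frac{2n}{m}\,b. \tag{5.1}
$$
The main task is to show that no $z_i$ can decrease much while the objective function stands still.

### 5.1. Separated Indices

A *basis* is a set $B\subset E$ of $n+1$ coordinates which are independent on $\mathcal V$. For $j\notin B$ we then have $q_j=\sum_{i\in B}A_{ji}q_i$ on $\mathcal V$. Join $i$ and $j$ by an edge if $A_{ji}\ne0$. Give this edge the length $\log|A_{ji}|$ from $i$ to $j$, and the opposite length from $j$ to $i$.

Let $\Gamma$ be the set of lengths of simple paths in these graphs, over all bases, including $0$. A simple path has at most $2n+2$ edges, so
$$
g=|\Gamma|\le(m+3)^{3n+4}.
$$
The set $\Gamma$ depends on the problem but not on the iterate. We say that $i$ and $j$ are *$R$-separated* at $y$ if $\operatorname{dist}(z_i-z_j,\Gamma)>R$. Put
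$$
R_0=(2n+2)\log(n+1),\qquad\beta(R)=3(m+1)^2e^{-R/(4n+4)}.
$$

**PROPOSITION 5.1.** *Let $R\ge R_0$, and consider $R$-separation at the start of a step.*

(a) *At most $n+1$ indices are pairwise separated.*

(b) *If $i\ge1$ is separated from both $*$ and $0$, then $|v_i-t|\le\beta(R)\omega$.*

(c) *If $0$ is separated from $*$, then $|t|\le\beta(R)\omega$, and $|v_i|\le\beta(R)\omega$ for every $i$ separated from $0$.*

PROOF. Choose $B$ to maximize the absolute value of the corresponding minor of a basis matrix of $\mathcal V_y$. On $\mathcal V_y$ we have $w_j=\sum_{i\in B}M_{ji}w_i$, where $M_{ji}=A_{ji}y_i/y_j$. Cramer's rule gives $|M_{ji}|\le1$, and $e\in\mathcal V_y$ gives $\sum_iM_{ji}=1$.

Put $\alpha=e^{-R/(2n+2)}\le1/(n+1)$, and keep only the edges with $|M_{ji}|\ge\alpha$. For such an edge, $z_j-z_i$ differs from its length by at most $R/(2n+2)$. Hence separated indices lie in different components. Every $j\notin B$ keeps an edge, so there are at most $n+1$ components. This proves (a).

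Let $U$ be a union of components and let $w\in\mathcal V_y$. Write $w_U$ for $w$ with its entries outside $U$ replaced by zero. The vector of $\mathcal V_y$ which agrees with $w_U$ on $B$ differs from $w_U$ by at most $(n+1)\alpha\|w\|_\infty$ in each entry.

By (3.4), the absolute values of the coefficients in (3.2) sum to at most $3(m+1)^2\omega$, and $\|te\pm v\|_\infty\le2(m+1)\omega$. So the left-hand side of (3.2), evaluated at $(te\pm v)_U$, has absolute value at most $\beta(R)^2\omega^2$.

For (b), take the minus sign and let $U$ be the component of $i$. The value is $\sum_{j\in U}(t-v_j)^2$.

For (c), take the plus sign and let $U$ be the complement of the component of $0$. The value is
$$
\sum_{j\in U\setminus\{*\}}(t^2-v_j^2)-(m+1)t^2\le-t^2-\sum_{j\in U}v_j^2 .\qquad\square
$$

### 5.2. Cutting a Run

The *fall* of a real sequence $\zeta^{(\nu)}$ on a run is $\max_{j\le l}(\zeta^{(j)}-\zeta^{(l)})$. If the run is cut into pieces, its fall is at most the sum of their falls.

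**PROPOSITION 5.2.** *Let $S$ be a set of $p$ real numbers, and let $R>0$.*

(a) *Suppose that the fall of $\zeta$ is at most $Y$. The run can be cut at no more than $3p$ places so that each piece is of one of three kinds: a single step; a piece whose steps all start at distance greater than $R$ from $S$; a piece on which $\zeta$ stays within $R+Y$ of one point of $S$. Further cuts preserve this property.*

(b) *Suppose that no step lowers $\zeta$ by more than $R$. Suppose also that the fall is at most $f\ge0$ on every subrun on which $\zeta$ stays in one interval whose points are at distance greater than $R$ from $S$. Then the fall on the whole run is at most $(p+1)(f+4R)$.*

PROOF. (a) For each $\gamma\in S$, cut at the first visit to $[\gamma-R,\gamma+R]$, at the last visit, and one step after the last visit. Between the first and last visits, $|\zeta-\gamma|\le R+Y$.

(b) Otherwise $\zeta$ passes downward across an interval $(\alpha,\alpha')$ which is free of $S$ and longer than $f+4R$. In this passage take the first value at most $\alpha+R$, and the last earlier value at least $\alpha'-R$. The intervening values lie in $(\alpha+R,\alpha'-R)$. The first of them is at least $\alpha'-2R$ and the last is at most $\alpha+2R$, so their fall exceeds $f$. □

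### 5.3. Descents

Choose $R_1=O(n\ell)$ with $R_1\ge\max\{R_0,\ell\}$ and $\beta(R_1)\le1/(m+2)$. A *descent* is a run in which $0$ is $R_1$-separated from $*$ at the start of every step. By Proposition 5.1(c), in such a step
$$
v_0>0,\qquad |t|\le\frac{v_0}{m+1},\qquad |v_i|\le\frac{v_0}{m+1}\ \text{ if $i$ is $R_1$-separated from }0. \tag{5.2}
$$

**PROPOSITION 5.3.** *Over a descent, $\sum\theta\le2(\Delta\Psi+m^{O(n)})$.*

PROOF. By (5.2), $\sum\theta\le2\Delta z_0$. Fix $i\ge1$ and put $\zeta=z_i-z_0$. Let $\varphi$ be a primitive of the indicator function of the set of reals at distance greater than $R_1+\ell$ from $\Gamma$. We claim that $\Delta\varphi(\zeta)\ge-2\Delta z_0$ in each step.

If $i$ is separated from $0$, then $\Delta z_i\ge-\Delta z_0$. This follows from (5.2) when $v_0\le m$, and from $\Delta z_i\ge-\ell$ when $v_0>m$. If $i$ is not separated from $0$, then $\varphi$ is constant on $[\zeta-\ell,\zeta]$, and $\Delta\zeta\ge-\ell-\Delta z_0$. The claim holds in both cases.

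The set where $\varphi'=0$ has measure at most $4gR_1$. Over the whole descent we therefore have $\Delta z_i\ge-\Delta z_0-4gR_1$. Proposition 3.2, with $J\ge\Delta z_0$, gives
$$
\Delta z_0\le\Delta V+n\Delta z_0+4ngR_1+\ell .
$$
Since $\Delta b\ge0$, the assertion follows. □

By (5.2) and Proposition 5.2(b), the fall of $z_0$ on any run is at most $4(g+1)R_1$. Put $\Lambda=(4g+5)R_1=m^{O(n)}$. A *stall* is a run on which $z_0$ stays within $\Lambda$ of some $\gamma_0\in\Gamma$. By Proposition 5.2(a), **every run consists of at most $3g+1$ single steps, descents and stalls.**

### 5.4. Stalls

Let $W\ge2$ be an integer to be chosen later. A *window* is a subrun of a stall with at most $W$ steps. Choose $R=O(n(\Lambda+\log W))$ such that
$$
R\ge R_0+2\Lambda+2\ell+2,\qquad \beta:=\beta(R-\Lambda)\le\frac{e^{-2\Lambda}}{4W(m+2)} .
$$
Put $\Gamma'=\Gamma\cup(\Gamma+\gamma_0)$. An index $i\ge1$ is *free* at an iterate if $\operatorname{dist}(z_i,\Gamma')>R$. It is free on a subrun if it is free at the start of each of its steps.

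A free index is $(R-\Lambda)$-separated from both $*$ and $0$. In a stall $1+v_0\le e^{2\Lambda}$, so Proposition 5.1(b) gives
$$
|v_i-t|\le\beta\omega\le\beta\,(e^{2\Lambda}+1+v_i+|v_i-t|).
$$
As $1+v_i\ge1/(m+1)$, it follows that $|v_i-t|\le(1+v_i)/(2W)$. Thus $1+t>0$ and $|\Delta z_i-\log(1+t)|\le1/W$.

Define a sequence $\tau$ on the window by $\Delta\tau=\log(1+t)$ in steps which start with a free index, and by $\Delta\tau=0$ in the others. Then
$$
z_i-\tau\ \text{ varies by at most $1$ on any subrun on which $i$ is free.} \tag{5.3}
$$
In a step which starts with a free index, $1+t\ge e^{-\ell-1}$, and (3.4) gives $1+v_j\le(m+1)(e^{2\Lambda}+t)$ for every $j$. Hence in such a step
$$
\Delta\tau\ge-R,\qquad -R\le\Delta z_j\le\Delta\tau+R\quad(j\in E). \tag{5.4}
$$

**PROPOSITION 5.4.** *On a window, the fall of every $z_i$ is at most $m^{O(n^2)}R$.*

PROOF. Let $f_q$ be the largest fall of $\tau$ on a subrun on which some $q$ fixed indices are free and pairwise $R_0$-separated at the start of every step. Put $f_q=0$ if there is no such subrun. Proposition 5.1(a) gives $f_{n+2}=0$. We shall prove that
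$$
f_q\le m^{O(n)}(f_{q+1}+R)\qquad(1\le q\le n+1). \tag{5.5}
$$
Then $f_1\le m^{O(n^2)}R$. By (5.3) and Proposition 5.2(b), the fall of each $z_i$ with $i\ge1$ is at most $(2g+1)(f_1+1+4R)$. The fall of $z_0$ is at most $2\Lambda$, so this will finish the proof.

Take a subrun defining $f_q$, with indices $i_1,\dots,i_q$. By (5.3) there are constants $c_a$ such that $|z_{i_a}-\tau-c_a|\le1$ on it. Put
$$
S=\{\gamma'-\gamma-c_a\mid\gamma'\in\Gamma',\ \gamma\in\Gamma,\ 1\le a\le q\}.
$$
We have $|S|\le m^{O(n)}$. By Proposition 5.2(b), it suffices to bound the fall of $\tau$ on a further subrun $I$ on which $\tau$ stays in an interval $H$ whose points are at distance greater than $5R$ from $S$. Let $K$ be the set of indices free on $I$. It contains $i_1,\dots,i_q$.

*Claim.* If $i\in\{1,\dots,m\}\setminus K$, then the fall of $\tau$ is at most $f_{q+1}$ on every subrun $I'$ of $I$ on which $i$ is free.

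*Proof of Claim.* We may take $I'$ maximal. Then either $i$ is not free at the last point of $I'$, or $I'$ is preceded in $I$ by a step at whose start $i$ is not free. In both cases there are $\gamma'\in\Gamma'$ and $\tau'\in H$ such that
$$
|z_i-\tau-(\gamma'-\tau')|\le2R
$$
at an endpoint of $I'$. This is clear in the first case. In the second, let the preceding step lead from $\tau^-$ to $\tau^+$. By (5.4), $\tau^+-\Delta z_i$ lies in $[\tau^--R,\tau^++R]$, hence within $R$ of $H$, and the inequality follows.

Suppose that $|z_i-z_{i_a}-\gamma|\le R_0$ somewhere on $I'$, for some $a$ and some $\gamma\in\Gamma$. Then (5.3) gives
$$
|\gamma'-\gamma-c_a-\tau'|\le2R+R_0+2\le5R,
$$
contrary to the choice of $H$. Thus $i,i_1,\dots,i_q$ are pairwise $R_0$-separated on $I'$, and the claim follows from the definition of $f_{q+1}$.

By the claim, (5.3) and Proposition 5.2(b), each of these $z_i$ has fall at most $Y'=(2g+1)(f_{q+1}+1+4R)$ on $I$. Apply Proposition 5.2(a), with the set $\Gamma'$, to all of them. This cuts $I$ into at most $6gm+1$ pieces of the following kinds.

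1. A single step. The fall of $\tau$ is at most $R$.
2. A piece on which some index outside $K$ is free. The fall of $\tau$ is at most $f_{q+1}$.
3. A piece on which every $z_i$ with $i\notin K$, including $z_0$, varies by at most $2(R+Y')$. Over any part of it,
$$
0\le\Delta b\le|K|(\Delta\tau+1)+2(m+1)(R+Y').
$$
So the fall of $\tau$ is at most $1+2(m+1)(R+Y')$.

Adding these bounds proves (5.5). □

**PROPOSITION 5.5.** *If $k\ge0$ given indices are free at the start of a step of a window, then*
$$
\theta\le3\Delta z_0+C\Big(\frac{\ell_1}{k+1}+\frac nm\Big)G .
$$

PROOF. Since $\log(k+2)\le\ell_1+(k+2)n/(2m)$, it suffices to show that
$$
\theta-3\Delta z_0\le CG\,\frac{\log(k+2)}{k+1}. \tag{5.6}
$$
If $v_0\ge|t|/2$, the left-hand side is nonpositive. Otherwise $\omega>0$ implies that $t>0$ and $-t<v_0<t/2$. The free indices then satisfy $v_i\ge t-\beta\omega\ge t/2$, and (3.3) gives $s\ge(k+1)t/6$.

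If $t\le1/16$, the step is short. The left-hand side of (5.6) is $O(t)$, and $G\ge s/5\ge(k+1)t/30$.

If $t>1/16$, then by Proposition 3.1(a) at least $\max\{k,1\}$ indices satisfy $v_i\ge t/2$. Hence $G\ge\max\{k,1\}\chi(t/2)$, and both $1$ and $\theta\le\log(1+2t)$ are $O(G/(k+1))$. Moreover, by (3.6),
$$
-\Delta z_0\le\log(2G+2)\le\log(k+1)+\frac{2G+2}{k+1}.
$$
This proves (5.6). □

### 5.5. Summation

**PROPOSITION 5.6.** *Over any run, $\sum\theta\le C\ell_1(\Delta\Psi+m^{Cn^2})$.*

PROOF. Consider a window, and let $Y\ge R$ be the bound of Proposition 5.4. By Proposition 5.2(a), the window can be cut into at most $6gm+1$ pieces. Each is a single step, or has $k\ge0$ free indices while all other $z_i$ vary by at most $4Y$.

Let $J=\max_i\Delta z_i\ge0$ over a piece. In the second case $\Delta b\le kJ+4(m+1)Y$, so Proposition 5.5 gives
$$
\sum\theta\le C\ell_1\Big(J+\frac nm\Delta b+mY\Big).
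$$
The same holds for a single step by Proposition 3.1(d). Now $J\le\Delta V+nY+\ell$ and $\Delta z_0\ge-Y$. Adding over the pieces, we obtain for the window
$$
\sum\theta\le C\ell_1\Big(\Delta\Psi-\frac{\Delta b}{m}+A\Big),\qquad A=m^{O(n^2)}\log W .
$$

Choose $W=m^{O(n^2)}$ so large that $W\ge96mA$. A window of exactly $W$ steps then has $\Delta b/m\ge A$, by Proposition 3.1(a). A stall consists of such windows and at most one shorter window. Thus $\sum\theta\le C\ell_1(\Delta\Psi+A)$ over a stall.

A bound of the same form holds for a descent by Proposition 5.3, and for a single step by Propositions 3.1(d) and 3.2 with $Y=\ell$. All the brackets are nonnegative, so one constant $C$ serves for all three cases. It remains to add at most $3g+1$ inequalities. □

## 6. Number of Iterations

**THEOREM 6.1.** *There is an absolute constant $C$ with the following property. Under the assumptions of Section 2, with $L$ as in (2.1), the algorithm reaches a point with $c(x)\le\varepsilon c(x^{(0)})$ within*
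$$
\kappa L+m^{Cn^2} \tag{6.1}
$$
*iterations, where*
$$
\kappa=\min\Big\{\ \min_{d=1,2,\dots}(Cn\log m)^{3d+2}m^{1/d},\ \ C\sqrt{mn\log(2m/n)}\ \Big\}.
$$
*More generally, for any $L\ge0$, (6.1) bounds the length of every run over which $\Delta z_i\le L$ for all $i\in E$.*

PROOF. We first check that $c(x)\ge\varepsilon c(x^{(0)})$ implies $y_i(x)\le e^Ly_i(x^{(0)})$ for all $i$. This is immediate unless $i\ge1$ and $c(x)>c(x^{(0)})$. In that case take $x'$ on the segment $[\hat x,x]$ with $c(x')=c(x^{(0)})$. Then $y_i(x)\le y_i(x')\le\rho\,y_i(x^{(0)})$. It therefore suffices to prove the last assertion.

Let the run have $N$ steps. We have $\sum G=\Delta b\le(m+1)L$ and $\Delta\Psi\le6nL$. Put $L'=L+m^{Cn^2}$, with $C$ as in Proposition 5.6. That proposition gives
$$
\sum\theta=O(n\ell_1L'),\qquad-\Delta V=O(nL'), \tag{6.2}
$$
where the second estimate is an upper bound which follows from $\sum\theta\ge0$. By Proposition 3.1(c) and the Cauchy–Schwarz inequality,
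$$
N\le C\sum\sqrt{\theta G}\le C\sqrt{\textstyle\sum\theta\,\sum G}=O(\sqrt{mn\ell_1}\,L'). \tag{6.3}
$$

Next fix $d$, and take $T$ and $\delta$ from (4.2). Divide the run into blocks of $T$ steps and a shorter remainder. Let $N_1$ blocks have total activity greater than $\delta$, and let $N_2$ be the number of the others. Clearly $N_1\le\sum\theta/\delta$.

Any single step increases $V$ by at most $(n+1)(\theta+\ell)$. Hence Proposition 4.2 gives
$$
\Delta V\le(n+1)\Big(\sum\theta+(N_1+1)T\ell-N_2\ell\Big).
$$
By (6.2), $N_2\le(N_1+1)T+\sum\theta+O(L')$. Consequently
$$
N\le T(N_1+N_2+1)=O(T^2n\ell L'/\delta)=O(n\ell^2P^{3d}m^{1/d}L'). \tag{6.4}
$$

Together, (6.3) and (6.4) give $N\le\kappa L'$ for a suitable constant in $\kappa$. Since $\kappa=O(m)$, the product $\kappa(L'-L)$ is $m^{O(n^2)}$. □

Put $\eta=\log(Cn\log m)$ and choose $d=\lceil\sqrt{(\log m)/\eta}\,\rceil$. Then
$$
\log\kappa\le4\sqrt{\eta\log m}+5\eta .
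$$
Hence $\kappa=m^{o(1)}$ whenever $n=m^{o(1)}$. For fixed $n$ the additive term is polynomial in $m$. The choice $d=4$ shows that $\kappa=o(\sqrt m)$ throughout the range $n\le m^{1/60}$.

## Part II. A Lower Bound and Remarks

## 7. A Slow Quadrilateral

Consider the problem with $n=2$, $m=4$ and
$$
\begin{gathered}
c=x_1+\varepsilon(2-3x_2),\qquad a^1=x_1,\qquad a^2=x_2,\\
a^3=\tfrac13(4+5x_1-6x_2),\qquad a^4=\tfrac13(8-8x_1+3x_2).
\end{gathered} \tag{7.1}
$$
The vertices are $(0,0)$, $(1,0)$, $(20/11,24/11)$ and $(0,2/3)$. For small $\varepsilon>0$ the last is the unique optimum. It is nondegenerate and has value zero. Since $\sum a^i\equiv4$ and all $a^i(1,1)=1$, the point $x^{(0)}=(1,1)$ is the analytic center, and $\rho\le4$.

**THEOREM 7.1.** *There is an absolute constant $\kappa_0>0$ such that, for all sufficiently small $\varepsilon$, the iterates for (7.1) from $x^{(0)}=(1,1)$ satisfy*
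$$
2\varepsilon<c(x^{(\nu)})<4\varepsilon\qquad(1\le\nu\le\kappa_0\log(1/\varepsilon)).
$$
*In particular, reaching $c\le\varepsilon c(x^{(0)})$ takes $\Omega(L)$ iterations.*

PROOF. *The first step.* At the center, $\nabla^2F/F=D+20\,\nabla c\,\nabla c^{\mathrm T}/c^2$, where
$$
D=\sum_i\nabla a^i(\nabla a^i)^{\mathrm T}=\begin{pmatrix}98/9&-6\\-6&6\end{pmatrix}.
$$
The gradient of $F$ is parallel to $\nabla c$. So the Newton direction is parallel to $D^{-1}\nabla c$, and hence to $(6-18\varepsilon,\ 6-98\varepsilon/3)$.

Put $x_1=2\varepsilon U$ and $p=U/(1+U)$. For bounded $U$, the search line satisfies $x_2=2\varepsilon(U+11/9)+O(\varepsilon^2)$. After division by a constant, the convex function $F$ on this line converges locally uniformly to
$$
\frac{(U+1)^5}{U(U+11/9)}\qquad(U>0).
$$
The unique minimum point of the limit solves $27U^2+26U-11=0$. Thus $x_2^{(1)}=O(\varepsilon)$, and $p^{(1)}\to0.241\ldots$ as $\varepsilon\to0$.

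*The limiting step.* At an iterate with $x_2=\zeta$, substitute also $x_2=\zeta Z$. Up to positive factors, which do not affect the step, the functions become
$$
\begin{gathered}
c=U+1-\tfrac32\zeta Z,\qquad a^1=U,\qquad a^2=Z,\\
a^3=1+\tfrac52\varepsilon U-\tfrac32\zeta Z,\qquad a^4=1-2\varepsilon U+\tfrac38\zeta Z .
\end{gathered} \tag{7.2}
$$
First set $\varepsilon=\zeta=0$. The quadratic form in (3.1) is still positive definite, and (3.2) and (3.5) still describe the step. The space $\mathcal V_y$ is given by $w_*=pw_1+(1-p)w_0$ and $w_3=w_4=w_0$. From (3.2) and $v_*=0$ we find
$$
v_2=t,\qquad v_1=t(1-5p),\qquad v_0=-\frac{pv_1}{1-p},\qquad s=t\,\frac{3-10p+15p^2}{1-p}.
$$
In particular $t>0$. If $p\ne1/5$, one of $v_0,v_1$ is negative, so the line search has a nondegenerate minimum.

The next value of $p$ is $p'=p+tp(1-5p)$, and (3.5) reads
$$
(p'-p)\Big(\frac1{p'}-\frac3{1-p'}\Big)+\frac t{1+t}=0 .
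$$
Eliminating $t$ gives
$$
\psi(p')=p^2,\qquad\text{where}\quad\psi(r)=\frac{r(2-5r)}{5(1-4r)} .
$$
Within $(0,1)$, the function $\psi$ is positive exactly on $(0,1/4)$ and $(2/5,1)$, and it increases on each of these intervals. Also $\psi(r)-r^2$ has the sign of $1-4r$. A root in the first interval is therefore less than $p$, and a root in the second is greater than $p$. So $p'$ lies in the first interval if $p>1/5$, and in the second if $p<1/5$.

Consider the following intervals.

| $k$ | $I_k$ | $\sqrt\psi$ at the endpoints, to three decimals |
|---|---|---|
| 1 | $[0.202,\ 0.245]$ | $0.456,\ 1.378$ |
| 2 | $[0.080,\ 0.120]$ | $0.194,\ 0.254$ |
| 3 | $[0.405,\ 0.425]$ | $0.057,\ 0.123$ |
| 4 | $[0.185,\ 0.196]$ | $0.391,\ 0.430$ |
| 5 | $[0.460,\ 0.480]$ | $0.181,\ 0.204$ |

The table shows that $p\mapsto p'$ maps $I_k$ into the interior of $I_{k+1}$, where $I_6=I_1$. Their union $I$ is compact and does not contain $1/5$.

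*The actual steps.* By the implicit function theorem, the step for (7.2) from $Z=1$ depends continuously on $(p,\varepsilon,\zeta)$ near $I\times\{(0,0)\}$. Hence there are constants $0<\delta_0<0.05$ and $K>1$ with the following property. If $p\in I$ and $\varepsilon,x_2\le\delta_0$, then the next iterate has $p\in I$, and $x_2$ is multiplied by at most $K$.

Since $p^{(1)}\in I_1$ and $x_2^{(1)}=O(\varepsilon)$, these conditions persist for $\Omega(\log(1/\varepsilon))$ steps. During these steps $c=2\varepsilon(U+1-3x_2/2)$ lies between $2\varepsilon$ and $4\varepsilon$. □

The example extends to every $n\ge2$ and $m\ge n+3$. For $n\ge3$, add variables $x_3,\dots,x_n$, started at zero, and the $n-1$ constraints
$$
c+x_j\ge0\quad(j\ge3),\qquad c-\sum_{j\ge3}x_j\ge0 .
$$
This multiplies $F$ by a factor which equals $1$ and has zero gradient on the plane $x_3=\dots=x_n=0$. The iterates are therefore unchanged. Further copies of the constraint $c\ge0$ do not change $F$ at all. In these problems $\rho\le\max\{4,n-1\}$.

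## 8. Some Remarks

**8.1. The Cost of a Digit.** Let $N(m,n,L)$ be the largest number of iterations over all problems of Section 2 and all $\varepsilon$ with $\log(\rho/\varepsilon)\le L$. By Sections 6 and 7, for fixed $n\ge2$ and $m\ge n+3$,
$$
\kappa_0\le\liminf_{L\to\infty}\frac{N(m,n,L)}L\le\limsup_{L\to\infty}\frac{N(m,n,L)}L\le m^{o(1)} .
$$
Thus the exponent of $m$ in the cost of a digit is zero. We have not determined whether this cost is bounded in $m$, how it really depends on $n$, or how small the additive term can be made.

**8.2. Karmarkar's Algorithm.** Theorem 6.1 also holds for Karmarkar's algorithm with exact line search on a bounded $X$ of dimension $n$ with known optimum value. By [3], this algorithm is Newton's method with exact line search for $\sum_{i=1}^m\log y_i$ in the coordinates $(y_1,\dots,y_m)$.

Put the origin at $\hat x$ and apply the projective map $x\mapsto x/(c(x)+\delta)$, where $\delta>0$. The functions $a^i/(c+\delta)$ and $c/(c+\delta)$ are affine in the new variables and define a problem satisfying Section 2. Its $y_1,\dots,y_m$ are unchanged, while $y_0$ is replaced by $1+\delta y_0$.

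As $\delta\to0$, the Newton equation of Section 3 tends to $\sum_{i=1}^m(\sigma-u_i)w_i=0$, whose solution is a positive multiple of Karmarkar's direction. The function $b$ tends to $\sum_{i=1}^m\log y_i$. Every finite run of Karmarkar's algorithm between interior points is therefore a limit of Iri–Imai runs with the same $m$ and $n$. The last assertion of Theorem 6.1, being independent of the data, passes to the limit.
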